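\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\hg}{\widehat g}
\newcommand{\bg}{\bar g}

\title[Minimal Knot Growth and a Fixed Startup]{Renewable Estimation for Generalized Nonparametric Regression with Minimal Knot Growth and a Fixed Startup}
\author{Claude}
\date{Autonomous unpublished manuscript}

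\begin{document}

\begin{abstract}
A streaming spline estimator saves storage only if its dimension grows slowly. We study the renewable penalized-likelihood estimator of Yi, Wang and Zhao, which is known to estimate a target in $H^2[0,1]$ at rate $O_p(N^{-2/5})$ given $N^{2/3}$ knots, bounded subbatches and a diverging startup sample. We prove that the same estimator attains this rate with $N^{1/5}$ knots, the smallest possible order, and with subbatches of any size. The bound holds at all updates simultaneously, outside an event of probability $O\{\exp(-m^{1/5}/2)\}$ for a startup of size $m$. We then keep $m$ fixed. Almost surely, the rate is attained if and only if the roughness of the fits stays bounded. A restart rule that monitors the roughness therefore gives the rate almost surely for every family in the model. No restart is needed under a curvature condition and conditions on the update schedule; the curvature condition holds for logistic regression with $\|g_0\|_\infty\le3$. The bound on the discrepancy from the matched offline estimator also improves, from $N^{-1/2}\log^8N$ to $N^{-3/5}$.
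\end{abstract}

\maketitle

\section{Introduction}

When data arrive as a stream and cannot be kept, a fitted model has to be updated from a summary of the past. For generalized linear models, the renewable estimator of \citet{luosong2020} uses a quadratic summary of the log-likelihood. A nonparametric version of this idea faces two difficulties. Old observations were summarized in a smaller function space than the current one, and they were linearized at old fits, which may have been poor.

For least squares only the first difficulty arises. \citet{xueyao2022} insert spline knots sequentially and transport the summaries by projection. \citet{quanlin2024} use orthogonal series, and show that memory of order $N^{1/5}$ is necessary and sufficient for the rate $N^{-2/5}$ when the target has two derivatives. For likelihood models, \citet{yang2024} study online smooth backfitting based on local linear fits. The second difficulty is familiar from parametric second-order recursions. \citet{bercu2020} handle it by truncating the curvature weights, and \citet{lee2026} by a warm start, after which an induction controls the whole trajectory.

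The closest work is \citet{yi2026}, who combine renewable estimation with nested cubic spline spaces through a Gram-metric pullback. Their Theorem~3.1 gives the minimax rate $N^{-2/5}$ \citep{stone1982}, in probability, for a target in $H^2[0,1]$. It requires bounded subbatches, a startup size tending to infinity, and a number of knots of order $N^{2/3}$. With so many knots the curvature matrix has order $N^{4/3}$ entries, more than the raw data. Because the startup diverges, the theorem concerns a triangular array and gives no rate along a single stream.

We analyze the same estimator and make three contributions. First, $N^{1/5}$ knots suffice, for arbitrary subbatch sizes and uniformly over time, and no smaller order does. The curvature matrix then has order $N^{2/5}$ entries, and a suitable growth calendar reduces the summary to order $N^{1/5}$ numbers. Second, we obtain almost sure rates from a fixed startup, which may be a single observation. In general the rate is equivalent to boundedness of the observable roughness of the fits, and it can be enforced by restarts. For a class of models that includes logistic regression with $\|g_0\|_\infty\le3$, we prove it for the recursion as it stands, with no truncation, warm start or restart. Third, we sharpen the comparison with the offline estimator.

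Several tools are borrowed. The functional form of the recursion and the martingales in Appendix~\ref{app:main} follow \citet{yi2026}. Our treatment of bounded paths is in the spirit of \citet{ljung1977}, and restarts on expanding sets go back to \citet{chenzhu1986} and \citet{andrieu2005}. Appendix~\ref{app:global} telescopes the minima of quadratic surrogates, as is done in online learning \citep{azoury2001,hazan2007,jezequel2020}, and normalizes a martingale as in \citet{laiwei1982}. The steps specific to our problem are a bound on the effect of each refinement on these minima, and the recovery of curvature at the shrinking bandwidth from a crude first error bound.

Section~\ref{sec:method} describes the model and the algorithm, and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} gives examples and Section~\ref{sec:discussion} concludes. The main proofs are in the appendices.

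\section{Problem Setup and Methodology}\label{sec:method}

\subsection{GNR Model and Penalized Splines}

In generalized nonparametric regression (GNR), the response $Y$ given $X=x\in[0,1]$ has density
\[
f(y\mid x)=\exp\left\{\frac{yg_0(x)-b\{g_0(x)\}}{a_0}+c(y,a_0)\right\},
\]
where $a_0>0$ and the cumulant function $b$ are known and $g_0$ is the target. We write $\mu=b'$. For a fixed $\epsilon\in(0,1]$, the penalty is
\[
J(u,v)=\int_0^1u''v''+\epsilon\int_0^1uv,\qquad J(u)=J(u,u).
\]
A spline space always means the full cubic $C^2$ spline space on a partition of $[0,1]$. Its mesh ratio is the length of the longest interval divided by that of the shortest.

\subsection{Dynamic Bases and Algorithmic Subbatches}

Cut points $0=N_{-1}<N_0<N_1<\cdots$ divide the stream into subbatches $\cD_j=\{i:N_{j-1}<i\le N_j\}$ of sizes $n_j$. The startup batch $\cD_0$ has deterministic size $m=N_0\ge1$. Subbatch $\cD_j$ is processed in a spline space $\cS_j$, where $\cS_0\subseteq\cS_1\subseteq\cdots$. Let $\Pi_j$ be the $L^2[0,1]$-orthogonal projection onto $\cS_j$. For $i\in\cD_j$, put $\Pi_{[i]}=\Pi_j$ and let $k_i$ be the number of intervals of $\cS_j$.

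\subsection{Renewable Estimation Algorithm for GNR}

Let $\ell_j(g)=a_0^{-1}\sum_{i\in\cD_j}[Y_ig(X_i)-b\{g(X_i)\}]$. The algorithm of \citet{yi2026} keeps a concave quadratic $Q_j$ on $\cS_j$. Given a raw penalty $\lambda_j>0$, it computes
\begin{align}
\hg_j&=\arg\max_{g\in\cS_j}\Bigl\{Q_{j-1}(\Pi_{j-1}g)+\ell_j(g)-\frac{\lambda_j}2J(g)\Bigr\},\label{eq:update}\\
Q_j(g)&=Q_{j-1}(\Pi_{j-1}g)+D\ell_j(\hg_j)[g-\hg_j]+\tfrac12D^2\ell_j(\hg_j)[g-\hg_j,g-\hg_j].\label{eq:refresh}
\end{align}
The term in $Q_{j-1}$ is absent for $j=0$. The maximizer exists and is unique because $J$ is positive definite. In B-spline coordinates, the restriction of $\Pi_{j-1}$ to $\cS_j$ is their Gram-metric left inverse $R_j$. The gradient and negative Hessian of $Q_j$ at $\hg_j$ are their summaries $h_j$ and $M_j$.

One result, Corollary~\ref{cor:restart}, uses the following \emph{restart rule}. Fix any $\Lambda>0$. Round $r=0,1,\ldots$ runs \eqref{eq:update}--\eqref{eq:refresh} with startup size $2^rm$ and its own observation count. If a fit has $J(\hg_j)>2^r\Lambda$, the summary is discarded and round $r+1$ begins with the next observation.

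\section{Theoretical Results}\label{sec:theory}

For $u\in H^2=H^2[0,1]$ and $0<\alpha\le1$, the energy norm is defined by
\[
\|u\|_\alpha^2=\|u\|_2^2+\alpha J(u).
\]
It dominates the $L^2$ norm $\|u\|_2$. Put $\alpha_t=t^{-4/5}$. Let $(\cF_t)$ be a filtration such that $(X_i,Y_i)$ is $\cF_i$-measurable and independent of $\cF_{i-1}$.

\begin{assumption}[Model]\label{ass:model}
The observations are i.i.d., $g_0\in H^2$, and the covariate density satisfies $0<f_-\le f_X\le f_+<\infty$. The natural-parameter domain is $\mathbb R$, and $b''>0$.
\end{assumption}

\begin{assumption}[Spline spaces]\label{ass:mesh}
All mesh ratios are at most $\rho_*$, and $k_i\ge c_0i^{1/5}$ for all $i$ and some $c_0>0$. The space $\cS_0$ is an $\cF_m$-measurable choice among at most $J_0$ deterministic spaces that meet these requirements.
\end{assumption}

\begin{assumption}[Smoothing parameters]\label{ass:penalty}
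We have $\lambda_j=\gamma_jN_j^{1/5}$, where $\gamma_j$ is $\cF_{N_j}$-measurable and $0<\gamma_-\le\gamma_j\le\gamma_+<\infty$.
\end{assumption}

\begin{assumption}[Subbatches]\label{ass:batch}
Each $N_j$ is a finite stopping time, and $\cS_j$ is $\cF_{N_{j-1}}$-measurable for $j\ge1$.
\end{assumption}

\begin{remark*}
Assumptions 1--5 of \citet{yi2026} imply these conditions in each row of their array, with constants common to all rows, once the finite row is continued to an infinite stream. In particular, their data-driven knots and smoothing multipliers are allowed. We place no upper bound on $k_i$ or $n_j$.
\end{remark*}

\begin{theorem}[Convergence rate with minimal knot growth]\label{thm:main}
Under Assumptions~\ref{ass:model}--\ref{ass:batch} there are constants $C_*$ and $C$, depending only on $a_0$, $b$, $\epsilon$, the constants in the assumptions and an upper bound on $J(g_0)$, such that the following hold for every $m\ge1$.

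\textup{(a)} With probability at least $1-C\exp(-m^{1/5}/2)$,
\[
\|\hg_j-g_0\|_{\alpha_{N_j}}\le C_*N_j^{-2/5}\qquad\text{for all }j\ge0.
\]

\textup{(b)} Almost surely, $\sup_jJ(\hg_j)<\infty$ if and only if
\begin{equation}\label{eq:as}
\limsup_{j\to\infty}N_j^{2/5}\|\hg_j-g_0\|_{\alpha_{N_j}}\le C_*.
\end{equation}
\end{theorem}

Letting $m\to\infty$ in part (a) recovers Theorem~3.1 of \citet{yi2026}. Lemma~\ref{lem:sharp} shows that the exponent $1/5$ in Assumption~\ref{ass:mesh} cannot be lowered. By part (b), the recursion can miss the rate only if a quantity that the algorithm observes is unbounded. This leads to an almost sure result for every family.

\begin{corollary}[Fixed startup with restarts]\label{cor:restart}
Fix $m\ge1$ and $\Lambda>0$, and suppose that every round of the restart rule follows Assumptions~\ref{ass:model}--\ref{ass:batch} with the same constants. Almost surely there are finitely many restarts, and the fits of the last round satisfy \eqref{eq:as} with $N_j$ counting the observations of all rounds.
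\end{corollary}

The next conditions make restarts unnecessary.

\begin{assumption}[Global stability]\label{ass:global}
\textup{(i)} The function $b''$ is bounded, and there is $\kappa<2$ such that
\[
b''(z)(z-\eta)^2\le\kappa\{\mu(z)-\mu(\eta)\}(z-\eta)\qquad\text{for all }z\in\mathbb R,\ \eta\in g_0([0,1]).
\]
\textup{(ii)} The sizes $n_j$, $j\ge1$, are at most a constant $b_*$, and $\lambda_j$ is nondecreasing in $j$.

\noindent\textup{(iii)} For some $\nu\in(1/5,2/5]$, we have $k_i\ge c_0i^\nu$ for all $i$ and, almost surely,
\[
\sum_{j\ge1:\ \cS_j\ne\cS_{j-1}}N_{j-1}^{4/5-4\nu}<\infty.
\]
\end{assumption}

\begin{remark*}
Section~\ref{sec:examples} verifies (i) for logistic regression with $\|g_0\|_\infty\le3$. It verifies (iii) for every calendar allowed by \citet{yi2026}, and for calendars with growth exponent arbitrarily close to $1/5$. The penalty is nondecreasing when $\gamma_j$ is constant. Any other selection rule can be made so, without violating Assumption~\ref{ass:penalty}, by taking the running maximum of its raw penalties.
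\end{remark*}

\begin{theorem}[Fixed startup without restarts]\label{thm:global}
Under Assumptions~\ref{ass:model}--\ref{ass:global}, for every fixed $m\ge1$, the recursion \eqref{eq:update}--\eqref{eq:refresh} satisfies \eqref{eq:as} almost surely.
\end{theorem}

At a deterministic update time $N$, let $\hg_N^{\mathrm{ren}}$ be the renewable fit. Let $\hg_N^{\mathrm{off}}$ maximize the penalized likelihood of all $N$ observations, with the same spline space and raw penalty.

\begin{corollary}[Matched offline discrepancy]\label{cor:offline}
Let Assumptions~\ref{ass:model}--\ref{ass:batch} hold, with $k_i\ge c_0i^\nu$ for some $\nu\ge1/5$. Suppose either that $m=m_N\to\infty$, or that we follow a single stream satisfying Assumption~\ref{ass:global}. Then
\[
\|\hg_N^{\mathrm{ren}}-\hg_N^{\mathrm{off}}\|_{\alpha_N}=O_p\biggl\{N^{-3/5}\Bigl(\sum_{i\le N}i^{-3\nu}\Bigr)^{1/2}\biggr\}.
\]
\end{corollary}

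The bound is $o_p(N^{-2/5})$ for every $\nu>1/5$. For $\nu>1/3$ it is $O_p(N^{-3/5})$, whereas Corollary~3.2 of \citet{yi2026} gives $O_p(N^{-1/2}\log^8N)$ at $\nu=2/3$. In this range \eqref{eq:basic} also gives a sup-norm discrepancy of $O_p(N^{-1/2})$. Any pointwise limit law of the offline fit at scale $N^{-2/5}$ then holds for the renewable fit as well.

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}, Theorem~\ref{thm:global} in Appendix~\ref{app:global}, and the corollaries in Appendix~\ref{app:cor}.

\section{Examples}\label{sec:examples}

\subsection{Logistic Regression}

\begin{lemma}\label{lem:logistic}
Assumption~\ref{ass:global}\textup{(i)} holds for Bernoulli and binomial responses if $\|g_0\|_\infty\le3$.
\end{lemma}

\begin{proof}
Here $b$ is a multiple of $\log(1+e^z)$, so $b''$ is bounded. Let $|\eta|\le3$ and $x=|d|>0$. Direct calculation and $\tanh(3/2)<0.906$ give
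\[
\frac{\mu(\eta+d)-\mu(\eta)}{d\,b''(\eta+d)}=\frac{\sinh d+\tanh(\eta/2)(\cosh d-1)}{d}\ge\frac{1-e^{-x}+0.094(\cosh x-1)}{x}.
\]
For $x\le1.55$, the decreasing function $(1-e^{-x})/x$ exceeds $0.508$. For $x\ge1.55$, the last numerator is $0.906+0.047e^x-0.953e^{-x}\ge0.7+0.047e^x$. This exceeds $0.505x$, since the minimum of $0.047e^x-0.505x$ is $0.505\{1-\log(0.505/0.047)\}>-0.695$. Thus $\kappa=1/0.505$ works.
\end{proof}

The lemma covers all targets with success probabilities in $[0.05,0.95]$, including the three main simulation targets of \citet{yi2026}.

\subsection{Growth Calendars and Storage}

If $k_i\asymp(m\vee i)^{2/3}$, as in \citet{yi2026}, the $r$th refinement occurs at a time of order at least $r^{3/2}$. Assumption~\ref{ass:global}(iii) then holds with $\nu=2/5$, because $\sum_rr^{-6/5}<\infty$.

A \emph{dyadic calendar} with exponent $\nu\in[1/5,2/5]$ starts with $\lceil m^\nu\rceil$ equal intervals and bisects all intervals after observation $\lfloor2^{r/\nu}m\rfloor$, for $r=1,2,\ldots$. It satisfies Assumption~\ref{ass:mesh}, and also Assumption~\ref{ass:global}(iii) if $\nu>1/5$. By \eqref{eq:refresh}, $Q_j$ is a sum of one quadratic for each distinct space, evaluated at the projection onto that space. Each of these quadratics has a banded matrix in its own B-spline basis, and the dimensions grow geometrically. Storing them separately therefore represents $Q_j$ exactly with $O(N_j^\nu)$ numbers. For $\nu=1/5$ this is the order found by \citet{quanlin2024} for least squares.

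\begin{lemma}\label{lem:sharp}
There are absolute constants $c,C>0$ such that, for each $k\ge1$, some $g_0$ with $J(g_0)\le C$ satisfies $\|g-g_0\|_2\ge ck^{-2}$ for every cubic spline $g$ with at most $k$ intervals.
\end{lemma}

\begin{proof}
Take $g_0(x)=k^{-2}\sin(4\pi kx)$. At least $k$ of its $2k$ periods contain no knot of $g$ in their interior. By scaling, the squared $L^2$ distance from $g_0$ to the cubic polynomials on one period is a positive constant times $k^{-5}$.
\end{proof}

This standard example shows that, with $o(N^{1/5})$ knots, no placement rule achieves the rate $N^{-2/5}$ uniformly over a ball of $H^2$.

\section{Conclusion and Discussion}\label{sec:discussion}

The pullback recursion attains the minimax rate with the order of knots that spline approximation alone requires, whatever the subbatch sizes. The growing startup can be replaced by a check on the roughness of the fit, and under Assumption~\ref{ass:global} it can simply be dropped.

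We have not settled whether restarts are ever necessary. Assumption~\ref{ass:global} excludes Poisson responses, logistic targets of large amplitude, and smoothing rules under which the raw penalty decreases. For these cases, with $m$ fixed and no restarts, we prove only that the roughness is unbounded with probability at most $C\exp(-m^{1/5}/2)$. We also do not claim that the exponent $3/5$ in Corollary~\ref{cor:offline} is optimal.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first establish stochastic bounds that do not involve the fits. On the event where they hold, mild accuracy of the past fits implies the optimal rate for the current fit, and part (a) follows by induction. For part (b), we show that a path of bounded roughness eventually reaches this accuracy. Throughout, we multiply the criterion by $a_0$ and absorb this factor into $\lambda_j$ and $\gamma_\pm$. Unless stated otherwise, $c$ and $C$ are positive constants of the kind described in the theorem.

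\subsection{Spline Approximation and Stochastic Bounds}

Consider a spline space with $k$ intervals, mesh ratio at most $\rho_*$ and $L^2$ projection $\Pi$. We use two standard facts \citep{schumaker2007}. Every spline $v$ in the space satisfies the inverse inequality $\|v''\|_2\le Ck^2\|v\|_2$. For $a\in\{2,4\}$ and $u\in H^a[0,1]$, some spline $v$ satisfies
\begin{equation}\label{eq:jackson}
\|u-v\|_2+k^{-2}\|u''-v''\|_2\le Ck^{-a}\|u^{(a)}\|_2.
\end{equation}
These facts and the Sobolev interpolation inequality give, for $u\in H^2$ and $0<\alpha\le1$,
\begin{equation}\label{eq:basic}
\|u-\Pi u\|_2^2\le Ck^{-4}J(u),\qquad J(\Pi u)\le CJ(u),\qquad\|u\|_\infty\le C\alpha^{-1/8}\|u\|_\alpha.
\end{equation}
Consequently,
\begin{equation}\label{eq:sup}
\|\Pi u\|_\infty\le C\alpha^{-1/8}\|u\|_\alpha,\qquad\|u-\Pi u\|_\infty^2\le Ck^{-3}J(u).
\end{equation}
In particular, $\bg_j=\Pi_jg_0$ satisfies, with $t=N_j$,
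\begin{equation}\label{eq:bias}
J(\bg_j)\le C,\qquad\|\bg_j-g_0\|_{\alpha_t}\le Ct^{-2/5},\qquad\|\bg_j-g_0\|_\infty\le Ct^{-3/10}.
\end{equation}
Define
\[
\eta_i=g_0(X_i),\quad\xi_i=Y_i-\mu(\eta_i),\quad\phi_i(u)=(\Pi_{[i]}u)(X_i),\quad\zeta_i=\phi_i(g_0)-\eta_i,\quad Z_t[u]=\sum_{i\le t}\xi_i\phi_i(u).
\]

\begin{lemma}\label{lem:events}
For each $n\ge m$ there is an event $E_n$, of probability at least $1-C\exp(-n^{1/5}/2)$, on which, for all $t\ge n$, $p\in[t^{1/5},t^{2/5}]$ and $u\in H^2$,
\begin{align}
|Z_t[u]|&\le C(tp)^{1/2}\|u\|_{p^{-4}},\label{eq:Z}\\
\sum_{i\le t}\phi_i(u)^2&\le Ct\|u\|_{p^{-4}}^2,\label{eq:upper}\\
t\|u\|_{\alpha_t}^2&\le C\Bigl\{\sum_{i\le t}\phi_i(u)^2+t^{1/5}J(u)\Bigr\},\label{eq:lower}\\
\sum_{i\le t}\zeta_i^2&\le Ct^{1/5}.\label{eq:zeta}
\end{align}
On $E_n$, \eqref{eq:upper} and \eqref{eq:lower} also hold with $u(X_i)$ in place of $\phi_i(u)$.
\end{lemma}

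\begin{proof}
By enlarging $C$ we may assume that $n$ exceeds any given constant. It suffices to obtain failure probability $C\exp(-t^{1/5})$ for each fixed $t$ and $p$. We can then sum over $t\ge n$ and over the $O(\log t)$ values $p=2^rt^{1/5}$, since doubling $p$ changes the norm by a bounded factor. We split every sum at $i=m$. For $i>m$ the projection $\Pi_{[i]}$ is $\cF_{i-1}$-measurable, and the part $i\le m$ is bounded for each of the $J_0$ deterministic candidates separately. We may therefore treat all projections as predictable.

For \eqref{eq:Z}, let $\Pi^{(l)}$ project onto the splines with $q_l=2^l\lceil p\rceil$ equal intervals, $l\ge0$. Fix such a spline $v$ with $\|v\|_2\le1$. The inverse inequality and \eqref{eq:sup} with $\alpha=q_l^{-4}$ give $|\phi_i(v)|\le Cq_l^{1/2}$, and $\E\{\phi_i(v)^2\mid\cF_{i-1}\}\le f_+$. Since $b$ is smooth on $\mathbb R$ and $g_0$ is bounded, $\E(e^{y\xi_i}\mid\cF_{i-1},X_i)\le1+Cy^2$ for $y$ in any fixed bounded set. For $\theta=(2^{-l}p/t)^{1/2}$ we have $|\theta\phi_i(v)|\le C$, so
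\[
\E\exp(\theta Z_t[v])\le\exp(Ct\theta^2)\le\exp(Cp).
\]
Apply Markov's inequality on a $1/2$-net of the $L^2$ unit ball of this spline space with at most $5^{q_l+3}$ points. Outside probability $e^{-q_l}$, the supremum of $|Z_t|$ on the ball is at most $Cq_l/\theta\le C2^{3l/2}(tp)^{1/2}$. Now write $u=\sum_{l\ge0}u_l$ in $L^2$, where $u_0=\Pi^{(0)}u$ and $u_l=(\Pi^{(l)}-\Pi^{(l-1)})u$. By \eqref{eq:basic}, $\|u_l\|_2\le C4^{-l}\|u\|_{p^{-4}}$. The functional $Z_t$ is continuous on $L^2$, so summing over $l$ proves \eqref{eq:Z}.

Next consider
\[
V_t[u,v]=\sum_{i\le t}\Bigl\{\phi_i(u)\phi_i(v)-\int_0^1(\Pi_{[i]}u)(\Pi_{[i]}v)f_X\Bigr\}.
\]
This is a martingale of Hilbert--Schmidt forms on $(H^2,\|\cdot\|_{p^{-4}})$, and its increments have norm at most $Cp$ by \eqref{eq:sup}. A martingale in a separable Hilbert space, started at zero and with increments of norm at most $B$, has norm at least $x$ at time $t$ with probability at most $2\exp\{-x^2/(2tB^2)\}$ \citep[Theorem~3.5]{pinelis1994}. Hence, with the required probability,
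\[
|V_t[u,u]|\le Cpt^{3/5}\|u\|_{p^{-4}}^2\qquad\text{for all }u\in H^2.
\]
This proves \eqref{eq:upper}. Taking $p=t^{1/5}$ and using $\|\Pi u\|_2^2=\|u\|_2^2-\|u-\Pi u\|_2^2$, we also get
\[
\sum_{i\le t}\phi_i(u)^2\ge f_-\sum_{t/2<i\le t}\{\|u\|_2^2-Ct^{-4/5}J(u)\}-Ct^{4/5}\|u\|_{\alpha_t}^2,
\]
which gives \eqref{eq:lower} for large $t$. The same argument applies with the identity in place of $\Pi_{[i]}$.

Finally, $\zeta_i^2\le C$ and $\E(\zeta_i^2\mid\cF_{i-1})\le Ci^{-4/5}$. Thus $\E\exp(\sum_{i\le t}\zeta_i^2)\le\exp(Ct^{1/5})$, and Markov's inequality gives \eqref{eq:zeta}.
\end{proof}

In particular, almost every path belongs to some $E_n$.

\subsection{Curvature and Gradient Control}

Put $e_j=\hg_j-g_0$. For $i\in\cD_j$, define
\begin{gather*}
z_i=\hg_j(X_i),\qquad d_i=z_i-\eta_i,\qquad w_i=b''(z_i),\qquad\rho_i=\mu(z_i)-\mu(\eta_i)-w_id_i,\\
T_i(y)=\{\mu(z_i)-Y_i\}(y-z_i)+\tfrac12w_i(y-z_i)^2.
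\end{gather*}
Then $T_i'(\eta_i+y)=w_iy+\rho_i-\xi_i$. Since the spaces are nested, $\phi_i(\Pi_ju)=\phi_i(u)$ for $i\le N_j$. Unrolling \eqref{eq:refresh} shows that $\hg_j$ minimizes, over $\cS_j$,
\[
F_j(g)=\sum_{i\le N_{j-1}}T_i\{\phi_i(g)\}+\sum_{i\in\cD_j}[b\{g(X_i)\}-Y_ig(X_i)]+\frac{\lambda_j}2J(g).
\]

\begin{lemma}\label{lem:step}
There are constants $C_*$ and $t_0$ such that, on $E_n$, the bound $\|e_j\|_{\alpha_{N_j}}\le C_*N_j^{-2/5}$ holds

\textup{(i)} for any $j$ such that $N_j\ge n\vee t_0$ and $|d_i|\le i^{-1/5}$ for all $i\le N_{j-1}$;

\textup{(ii)} for all large $j$, if $|d_i|\le i^{-1/5}$ for all but finitely many $i$.
\end{lemma}

\begin{proof}
Let $t=N_j$ and $s=N_{j-1}$. For $u\in\cS_j$,
\[
DF_j(\bg_j)[u]=-Z_t[u]+\lambda_jJ(\bg_j,u)+\sum_{i\le s}(w_i\zeta_i+\rho_i)\phi_i(u)+\sum_{s<i\le t}\{\mu(\eta_i+\zeta_i)-\mu(\eta_i)\}\phi_i(u).
\]
In case (i), $c\le w_i\le C$ and $\rho_i^2\le Cd_i^4\le Ci^{-4/5}$ for $i\le s$. By \eqref{eq:zeta}, the squared coefficients of $\phi_i(u)$ in the two sums add up to at most $Ct^{1/5}$. Cauchy--Schwarz, \eqref{eq:bias}, and \eqref{eq:Z}--\eqref{eq:upper} with $p=t^{1/5}$ now give
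\[
|DF_j(\bg_j)[u]|\le Ct^{3/5}\|u\|_{\alpha_t}.
\]
On the ball $\{g\in\cS_j:\|g-\bg_j\|_{\alpha_t}\le t^{-1/10}\}$ we have $\|g\|_\infty\le C$. There, by \eqref{eq:lower},
\[
D^2F_j(g)[u,u]\ge c\sum_{i\le t}\phi_i(u)^2+\lambda_jJ(u)\ge ct\|u\|_{\alpha_t}^2.
\]
Along every ray from $\bg_j$, the derivative of $F_j$ is therefore positive at distance $Ct^{-2/5}$, a point inside the ball when $t\ge t_0$. Convexity gives $\|\hg_j-\bg_j\|_{\alpha_t}\le Ct^{-2/5}$, and \eqref{eq:bias} proves (i).

In case (ii), by \eqref{eq:sup}, the finitely many exceptional indices add $O(t^{1/10})\|u\|_{\alpha_t}$ to the gradient bound and remove $O(t^{1/5})\|u\|_{\alpha_t}^2$ from the curvature bound. Both changes are of lower order, so doubling $C_*$ covers all large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)}]
We may assume that $m$ exceeds any given constant. Work on $E_m$. The condition on $d_i$ in Lemma~\ref{lem:step}(i) is empty for $j=0$. If it holds for $j$, then \eqref{eq:basic} gives
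\[
|d_i|\le CC_*N_j^{-3/10}\le N_j^{-1/5}\le i^{-1/5},\qquad i\in\cD_j,
\]
so it holds for $j+1$. The lemma thus applies to every $j$.
\end{proof}

\subsection{Consistency under Bounded Roughness}

Define the convex quadratic
\[
P_j(g)=\sum_{i\le N_j}T_i\{\phi_i(g)\}+\frac{\lambda_j}2J(g),\qquad g\in H^2.
\]
On $\cS_j$ it has the same derivative as $F_j$ at $\hg_j$. Hence $\hg_j$ also minimizes $P_j$ over $\cS_j$, and
\begin{equation}\label{eq:normal}
DP_j(\hg_j)[u]=\sum_{i\le N_j}\{w_i\phi_i(e_j)+w_i\zeta_i+\rho_i\}\phi_i(u)-Z_{N_j}[u]+\lambda_jJ(\hg_j,u)
\end{equation}
vanishes for $u\in\cS_j$.

Since $J(e_j)\le N_j^{4/5}\|e_j\|_{\alpha_{N_j}}^2$, the bound \eqref{eq:as} implies $\sup_jJ(\hg_j)<\infty$. For the converse, fix a path in some $E_n$ with $\sup_jJ(\hg_j)<\infty$. Discarding a null set, we assume that the empirical law of the $X_i$ converges weakly to the covariate law. For the rest of this appendix, constants may depend on the path. The fits are uniformly bounded and uniformly Lipschitz. Thus $c\le w_i\le C$ and $|\rho_i|\le Cd_i^2\le C$.

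Fix $x\in[0,1]$ and $\delta\in(0,1)$, and put $y_j=e_j(x)$. Choose a smooth $u\ge0$ that is supported within distance $\delta^2$ of $x$ and has $\int uf_X=1$. Then $\sum_{i\le t}u(X_i)=t+o(t)$. By \eqref{eq:sup}, the quantities $\zeta_i$, $\phi_i(u)-u(X_i)$ and $\phi_i(e_j)-e_j(X_i)$ are $O(i^{-3/10})$, uniformly in $j$. Evaluating \eqref{eq:normal} at $\Pi_ju$ and using \eqref{eq:Z} gives
\begin{equation}\label{eq:weak}
\sum_{i\le N_j}\{w_ie_j(X_i)+\rho_i\}u(X_i)=o(N_j).
\end{equation}

For $l<j$, put $\theta=N_j/N_l-1$ and $\omega=\max_{l<a\le j}|y_j-y_a|$, and subtract \eqref{eq:weak} at $l$ from \eqref{eq:weak} at $j$. Only indices with $|X_i-x|\le\delta^2$ contribute. For $i\le N_l$, the coefficient of $u(X_i)$ is $w_i\{y_j-y_l+O(\delta^2)\}$. For $N_l<i\le N_j$, it is
\[
\mu(z_i)-\mu(\eta_i)+w_i\{\hg_j(X_i)-z_i\}=\mu\{\hg_j(x)\}-\mu\{g_0(x)\}+O(\omega+\delta^2).
\]
Apply the mean value theorem and divide by $\sum_{i\le N_l}w_iu(X_i)\asymp N_l$. For all large $l$ and all $j>l$, we obtain
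\begin{equation}\label{eq:scalar}
|(1+c_{lj}\theta)y_j-y_l|\le C\theta\omega+C\delta^2(1+\theta),\qquad c\le c_{lj}\le C,
\end{equation}
where $c$ and $C$ do not depend on $\delta$.

If $\theta\le\delta$, then \eqref{eq:scalar} and boundedness give $|y_j-y_l|\le C\delta$. Applying this to the pairs $(a,j)$ gives $\omega\le C\delta$. If instead $j=l+1$, then $\omega=0$, however large $\theta$ is. In both cases,
\begin{equation}\label{eq:contract}
|y_j|\le\frac{|y_l|}{1+c\theta}+C\delta^2.
\end{equation}
Starting from a large $l_0$, let $l_{r+1}$ be the larger of $l_r+1$ and the last index $j$ with $N_j\le(1+\delta)N_{l_r}$. Then \eqref{eq:contract} applies to each pair $(l_r,l_{r+1})$. Moreover $N_{l_{r+2}}>(1+\delta)N_{l_r}$, so one of any two consecutive pairs has $\theta\ge\delta/3$. It follows that
\[
|y_{l_{r+2}}|\le\frac{|y_{l_r}|}{1+c\delta/3}+C\delta^2,\qquad\text{and hence}\qquad\limsup_r|y_{l_r}|\le C\delta.
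\]
For $l_r<j<l_{r+1}$ we have $|y_j-y_{l_r}|\le C\delta$. As $\delta$ and $x$ are arbitrary, $e_j\to0$ pointwise. By bounded convergence, $\|e_j\|_2\to0$.

\subsection{Recursive Error Control and Completion}

Take $u=\hg_j-\bg_j$ in \eqref{eq:normal}, so that $\phi_i(u)=\phi_i(e_j)$ and $J(u)\le C$. With $t=N_j$, Lemma~\ref{lem:events} and Cauchy--Schwarz give
\[
t\|u\|_{\alpha_t}^2\le Ct^{1/5}+C\Bigl(t^{1/5}+\sum_{i\le t}\rho_i^2\Bigr)^{1/2}t^{1/2}\|u\|_{\alpha_t}.
\]
Since $J(e_l)\le C$, optimizing over $\alpha$ in \eqref{eq:basic} gives $\|e_l\|_\infty\le C\|e_l\|_2^{3/4}$. Thus $\rho_i^2\le C\|e_l\|_2^3$ for $i\in\cD_l$. With \eqref{eq:bias}, we obtain
\[
N_j^{4/5}\|e_j\|_2^2\le C+CN_j^{-1/5}\sum_{l\le j}n_l\|e_l\|_2^3.
\]
Let $B_j=\max_{l\le j}N_l^{4/5}\|e_l\|_2^2$, and note that $\sum_{l\le j}n_lN_l^{-4/5}\le5N_j^{1/5}$. Separating the terms with $l<L$ gives
\[
B_j\le C_L+5CB_j\sup_{l\ge L}\|e_l\|_2,
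\]
where $C_L$ does not depend on $j$. For large $L$ the last term is at most $B_j/2$, so $B_j$ is bounded. Therefore $d_i=O(i^{-3/10})$, and Lemma~\ref{lem:step}(ii) gives \eqref{eq:as}. This proves Theorem~\ref{thm:main}(b).\qed

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

Here the fits are not known to be bounded, and the weights $w_i$ may be arbitrarily small. We derive an energy inequality that holds regardless, and we use it twice. Fix a path in some $E_n$. Constants may depend on the path, and we discard further null sets as they arise.

\subsection{The Energy}

Put $\chi_i=\{\mu(z_i)-\mu(\eta_i)\}d_i$. Since $\mu$ is increasing with $\mu'$ locally bounded below, and by Assumption~\ref{ass:global}(i),
\begin{equation}\label{eq:chi}
\chi_i\ge c\min(|d_i|,d_i^2),\qquad w_id_i^2\le\kappa\chi_i,\qquad\rho_i^2\le2(1+\kappa)\|b''\|_\infty\chi_i.
\end{equation}
Expanding $T_i$ and using $\kappa<2$ and Young's inequality, we get
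\begin{equation}\label{eq:T}
\begin{split}
T_i(\eta_i+\zeta_i)&=-\chi_i+\tfrac12w_id_i^2+\rho_i\zeta_i+\tfrac12w_i\zeta_i^2+\xi_i(d_i-\zeta_i)\\
&\le-c\chi_i+C\zeta_i^2+\xi_i(d_i-\zeta_i).
\end{split}
\end{equation}
Let $\cA_j(u)=\sum_{i\le N_j}w_i\phi_i(u)^2+\lambda_jJ(u)$ be the Hessian form of $P_j$, and let $\Delta_j=\hg_j-\hg_{j-1}$. The energy is
\[
U_j=N_j^{1/5}+\max_{l\le j}\cA_l(\hg_l-\bg_l)+\sum_{i\le N_j}\chi_i+\sum_{l=1}^j\cA_{l-1}(\Delta_l).
\]
It increases to infinity.

\subsection{The Cost of a Refinement}

Let $\tau_j=N_{j-1}^{4/5-4\nu}$ if $\cS_j\ne\cS_{j-1}$, and $\tau_j=0$ otherwise. We claim that, when $s=N_{j-1}\ge n$,
\begin{equation}\label{eq:refine}
|DP_{j-1}(\hg_{j-1})[\Delta_j]|\le\tfrac14\cA_{j-1}(\Delta_j)+C\tau_j(U_{j-1}+s^{2/5}).
\end{equation}
The left side vanishes if $\cS_j=\cS_{j-1}$. Otherwise let $v$ be $\Delta_j$ minus its $J$-orthogonal projection onto $\cS_{j-1}$, and put $p=s^\nu$.

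We bound $\|v\|_2$ by the Aubin--Nitsche duality argument. Let $\psi\in H^2$ solve $J(\psi,u)=\int vu$ for all $u\in H^2$. Then $\epsilon\|\psi\|_2\le\|v\|_2$ and $\psi^{(4)}=v-\epsilon\psi$, so $\|\psi^{(4)}\|_2\le2\|v\|_2$. By \eqref{eq:jackson}, some $\sigma\in\cS_{j-1}$ satisfies $J(\psi-\sigma)\le Cp^{-4}\|v\|_2^2$. Since $\|v\|_2^2=J(\psi-\sigma,v)$ and $J(v)\le J(\Delta_j)$, we obtain
\[
\|v\|_{p^{-4}}^2\le Cp^{-4}J(\Delta_j)\le Cp^{-4}s^{-1/5}\cA_{j-1}(\Delta_j).
\]

By stationarity, $DP_{j-1}(\hg_{j-1})[\Delta_j]=DP_{j-1}(\hg_{j-1})[v]$. In the expression \eqref{eq:normal} for the right side, the penalty term vanishes because $J(\hg_{j-1},v)=0$. The squared coefficients of $\phi_i(v)$ add up to at most $CU_{j-1}$, by \eqref{eq:zeta}, \eqref{eq:chi}, the boundedness of $b''$, and the identity $\phi_i(e_{j-1})=\phi_i(\hg_{j-1}-\bg_{j-1})$. Hence \eqref{eq:Z} and \eqref{eq:upper} give
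\[
|DP_{j-1}(\hg_{j-1})[\Delta_j]|^2\le Cs(U_{j-1}+p)\|v\|_{p^{-4}}^2\le C\tau_j(U_{j-1}+p)\cA_{j-1}(\Delta_j).
\]
As $p\le s^{2/5}$, this proves \eqref{eq:refine}.

\subsection{The Energy Inequality}

We have $T_i\{\phi_i(\hg_j)\}=0$ for $i\in\cD_j$, and $\lambda_j\ge\lambda_{j-1}$. Therefore
\[
P_j(\hg_j)\ge P_{j-1}(\hg_j)=P_{j-1}(\hg_{j-1})+DP_{j-1}(\hg_{j-1})[\Delta_j]+\tfrac12\cA_{j-1}(\Delta_j).
\]
Sum these inequalities and use \eqref{eq:refine}. Since $\sum_j\tau_j<\infty$, Kronecker's lemma gives
\[
P_j(\hg_j)\ge\frac14\sum_{l=1}^j\cA_{l-1}(\Delta_l)-o(U_j+N_j^{2/5}).
\]
On the other hand, $P_j(\hg_j)=P_j(\bg_j)-\frac12\cA_j(\hg_j-\bg_j)$, and $\phi_i(\bg_j)=\eta_i+\zeta_i$. Bounding $P_j(\bg_j)$ by \eqref{eq:T}, \eqref{eq:zeta} and \eqref{eq:bias} yields
\begin{equation}\label{eq:energy}
\frac12\cA_j(\hg_j-\bg_j)+c\sum_{i\le N_j}\chi_i+\frac14\sum_{l=1}^j\cA_{l-1}(\Delta_l)\le\sum_{i\le N_j}\xi_i(d_i-\zeta_i)+o(U_j+N_j^{2/5}).
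\end{equation}

The startup terms on the right contribute a constant. For $i\in\cD_l$ with $l\ge1$, write
\[
d_i-\zeta_i=\pi_i+\Delta_l(X_i),\qquad\pi_i=(\hg_{l-1}-\bg_l)(X_i).
\]
The variable $\pi_i$ is determined by $\cF_{i-1}$ and $X_i$. Let $S_t=1+\sum_{m<i\le t}\pi_i^2$. Since $\sum_{i>m}\pi_i^2S_i^{-6/5}\le5$, the martingale $\sum_{m<i\le t}\xi_i\pi_iS_i^{-3/5}$ is bounded in $L^2$ and converges almost surely. Summation by parts gives $\sum_{m<i\le t}\xi_i\pi_i=O(S_t^{3/5})$.

Now $\|u\|_\infty^2\le CJ(u)\le C\cA_l(u)$ for every $l$. Hence $|d_i|\le CU_j^{1/2}$ for $i\le N_j$, and \eqref{eq:chi} gives $\sum_{i\le N_j}d_i^2\le CU_j^{3/2}$. Also, the sums of $\zeta_i^2$ and of $\Delta_l(X_i)^2$ over $m<i\le N_j$ are at most $CU_j$. Thus $S_{N_j}\le CU_j^{3/2}$, and
\[
\sum_{m<i\le N_j}\xi_i\pi_i=O(U_j^{9/10})=o(U_j).
\]
For the remaining terms, let $\vartheta_l=\sup_{0\ne u\in H^2}\|u\|_\infty^2/\cA_{l-1}(u)$. Then
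\[
\sum_{i\in\cD_l}\xi_i\Delta_l(X_i)\le\frac18\cA_{l-1}(\Delta_l)+2b_*\vartheta_l\sum_{i\in\cD_l}\xi_i^2.
\]
Insert these bounds into \eqref{eq:energy}, take the maximum over indices up to $j$, and absorb the term $o(U_j)$. This gives
\[
U_j\le C\sum_{l=1}^j\vartheta_l\sum_{i\in\cD_l}\xi_i^2+o(N_j^{2/5}).
\]
By the strong law, $\sum_{i\le t}\xi_i^2=O(t)$. Summation by parts then shows that, for $0<a<1$,
\begin{equation}\label{eq:boot}
\vartheta_j=O(N_j^{-a})\quad\Longrightarrow\quad U_j\le CN_j^{1-a}+o(N_j^{2/5}).
\end{equation}

\subsection{Recovery of Curvature and Completion}

The subbatches are bounded, so $N_{j-1}\asymp N_j$, and the penalty alone gives $\vartheta_j=O(N_j^{-1/5})$. By \eqref{eq:boot}, $U_j=O(t^{4/5})$, where $t=N_j$. By \eqref{eq:chi}, at most $Ct^{4/5}$ indices $i\le t$ have $|d_i|>1$, and all others have $w_i\ge c$. For the former we apply \eqref{eq:sup} with $\alpha=L\alpha_t$, where $L\ge1$ is fixed and $t$ is large. Then \eqref{eq:lower} gives, for all $u\in H^2$,
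\begin{align*}
t\|u\|_{\alpha_t}^2&\le C\cA_j(u)+Ct^{4/5}\max_{i\le t}\phi_i(u)^2\\
&\le C\cA_j(u)+CL^{-1/4}t\|u\|_2^2+CL^{3/4}t^{1/5}J(u),
\end{align*}
with $C$ independent of $L$. Choose $L$ so that $CL^{-1/4}\le1/2$. The middle term is absorbed on the left, and the last term is at most a constant times $\cA_j(u)$. Thus, for all large $j$,
\begin{equation}\label{eq:recover}
\|u\|_\infty^2\le Ct^{1/5}\|u\|_{\alpha_t}^2\le Ct^{-4/5}\cA_j(u).
\end{equation}
We may now use \eqref{eq:boot} with $a=4/5$, which gives $U_j=o(N_j^{2/5})$. Applying \eqref{eq:recover} to $\hg_j-\bg_j$ and using \eqref{eq:bias}, we obtain $\|e_j\|_\infty=o(N_j^{-1/5})$. Lemma~\ref{lem:step}(ii) gives \eqref{eq:as}.\qed

\section{Proofs of the Corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:restart}}

Each round begins at a stopping time. For the analysis, continue it past its termination in any way that satisfies the assumptions. Theorem~\ref{thm:main} then applies to it, conditionally on the past. On the event in part (a), every fit has $J(\hg_j)\le2J(g_0)+2C_*^2$, which is below $2^r\Lambda$ for large $r$. For such $r$, the probability that round $r$ begins and is terminated is at most $C\exp\{-(2^rm)^{1/5}/2\}$, which tends to zero. Almost surely, therefore, some round is never terminated. Its fits have bounded roughness, so part (b) applies. The earlier rounds use finitely many observations, and counting them does not affect \eqref{eq:as}.\qed

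\subsection{Proof of Corollary~\ref{cor:offline}}

The asserted order is the same for all $\nu>1/3$, so we assume $\nu\le2/5$. Suppose first that $m\to\infty$, and work on $E_m$. Let $N=N_j$ and $g=\hg_j$. By Theorem~\ref{thm:main}(a), $J(g)\le C$ and $\|e_l\|_\infty\le CN_l^{-3/10}$ for all $l$. Put $\psi_i(u)=u(X_i)-\phi_i(u)$, and let $F^{\mathrm{off}}$ be the negative offline criterion. Take $u\in\cS_j$ with $\|u\|_{\alpha_N}=1$, so that $J(u)\le N^{4/5}$. Subtracting $DP_j(g)[u]=0$ gives
\begin{equation}\label{eq:off}
\begin{split}
DF^{\mathrm{off}}(g)[u]={}&-\sum_{i\le N}\xi_i\psi_i(u)+\sum_{i\le N}[\mu\{g(X_i)\}-\mu(\eta_i)]\psi_i(u)\\
&+\sum_{i\le N}\bigl[w_i\psi_i(g)+O\{|g(X_i)-z_i|^2\}\bigr]\phi_i(u).
\end{split}
\end{equation}

Put $R_N^2=N^{4/5}\sum_{i\le N}i^{-3\nu}$. By \eqref{eq:sup}, the squared dual norm of $\psi_i$ on $(H^2,\|\cdot\|_{\alpha_N})$ is at most $CN^{4/5}i^{-3\nu}$. Treat the startup candidates separately, as before. Martingale orthogonality then shows that the first sum in \eqref{eq:off} has dual norm $O_p(R_N)$.

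For the other sums, divide the indices into the blocks $[1,m]$ and $(2^{r-1}m,\,2^rm\wedge N]$, $r\ge1$. Consider a block $I$ with first index $i_0$ and last index $t$. Then $k_{i_0}\ge ct^\nu$, and $|g(X_i)-z_i|\le Ct^{-3/10}$ on $I$. For all $v\in H^2$,
\[
\sum_{i\in I}\psi_i(v)^2\le Ct^{1-4\nu}J(v),\qquad\sum_{i\in I}\{v(X_i)^2+\phi_i(v)^2\}\le C(t+N^{1/2})\|v\|_{\alpha_N}^2.
\]
The first bound follows from $\psi_i(v)=\psi_i(v-\Pi_{[i_0]}v)$, from \eqref{eq:basic}, and from both versions of \eqref{eq:upper} with $p=t^\nu$. The second is \eqref{eq:upper} at time $t\vee\lceil N^{1/2}\rceil$ with $p=N^{1/5}$. By Cauchy--Schwarz and $\|g-g_0\|_{\alpha_N}\le CN^{-2/5}$, the block contributes at most
\[
C(t+N^{1/2})^{1/2}(t^{1/2-2\nu}+t^{-1/10}).
\]
The sum over blocks is $O(N^{1-2\nu}+N^{2/5})$. This is $O(R_N)$, because $R_N\ge\max(N^{2/5},N^{9/10-3\nu/2})$ and $\nu\ge1/5$.

Thus $DF^{\mathrm{off}}(g)$ has dual norm $O_p(R_N)$ on $\cS_j$. By the unprojected version of \eqref{eq:lower}, $F^{\mathrm{off}}$ has curvature at least $cN\|\cdot\|_{\alpha_N}^2$ on the ball of radius $N^{-1/10}$ around $g$. Since $R_N/N=O(N^{-2/5})$, the ray argument of Lemma~\ref{lem:step} gives $\|\hg_N^{\mathrm{off}}-g\|_{\alpha_N}=O_p(R_N/N)$, as claimed.

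For a single stream under Assumption~\ref{ass:global}, Theorem~\ref{thm:global} and Lemma~\ref{lem:events} supply the same bounds with almost surely finite constants that do not depend on $N$, and the argument is unchanged.\qed

\end{document}
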